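\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the $\sqrt2$ and $1.932$ Guarantees\\
for Lost-Sales Inventory Systems with Poisson Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of a theorem of Hu (2026) on continuous-review lost-sales systems with unit Poisson demand, a deterministic lead time, and no disposal. The theorem says that the infimum long-run average cost over $(r,Q)$ policies and no replenishment is at most $(\sqrt2+\sqrt6)/2<1.932$ times the optimum, and that without setup costs base stock has the tight factor $\sqrt2$. Our main tool is a quadratic inequality between the mean inventory and the loss fraction of any finite-cost policy. After scaling by $\sqrt2$, it can be matched term by term with the variance formula for the Erlang loss system. This handles base-stock levels below mean lead-time demand, the hardest range in the original proof. For higher levels, we rederive Hu's lower bound from one telescoping sum and estimate it by second moments. The proof covers all nonnegative parameters and needs no Gaussian or Brownian comparison.
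\end{abstract}

\section{Introduction}

We give a short proof of the cost guarantees of \citet{Hu2026} for a lost-sales system under continuous review. Unit demands form a Poisson process of rate $\lambda$, and orders arrive after a fixed lead time $L$. The holding-cost rate is $h$, the penalty per lost sale is $p$, and the setup cost per order is $K$. Stock cannot be discarded. Let $\OPT$ be the optimal long-run average cost over all nonanticipative policies. Let $\Pi_{\rm rQ}$ and $\Pi_{\rm S}$ be the $(r,Q)$ and base-stock families, each including no replenishment. Hu proved that, for all nonnegative parameters,
\[
\inf_{\pi\in\Pi_{\rm rQ}}C(\pi)\le\frac{\sqrt2+\sqrt6}{2}\,\OPT,
\qquad\text{and}\qquad
\inf_{\pi\in\Pi_{\rm S}}C(\pi)\le\sqrt2\,\OPT\quad\text{if }K=0,
\]
and that the second factor is tight.

Most of the work lies in the factor $\sqrt2$. The original argument constructs a lower bound that is concave in the penalty and compares it with base-stock costs at three kinds of special penalties. The guarantee becomes tight at base-stock levels far below the mean lead-time demand $\mu:=\lambda L$, so the estimates for levels below $\mu$ must be very accurate. They pass through a gamma--normal comparison, a rational bound on a Gaussian function, and two further inequalities verified by polynomial sign calculations.

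We use a different lower bound in that range. For $\mu>0$, a finite-cost policy with mean inventory $\bar X$ and loss fraction $\ell$ must satisfy
\begin{equation}\label{eq:intro-policy}
\ell\,(2\bar X+1)+\frac{\bar X^2}{\mu}\ge1.
\end{equation}
At base-stock level $j$, the loss fraction $e_j$ and the mean $H_j$ and variance $v_j$ of inventory satisfy
\begin{equation}\label{eq:intro-erlang}
e_j\,(H_j+1)+\frac{v_j}{\mu}=1,
\end{equation}
and $v_j\ge H_j^2/2$ when $j\le\mu$. If such a level has $H_j=\sqrt2\,\bar X$, the two displays give $e_j\le\sqrt2\,\ell$. Base stock is then within $\sqrt2$ of the policy in holding cost and in lost sales, whatever the penalty. Interpolating between adjacent levels removes the integrality restriction.

For higher levels we keep Hu's lower bound and his comparison with the root of a quadratic. We give the bound a direct derivation and replace his Brownian estimate by a second-moment calculation. The tightness example and the passage to positive setup costs follow his arguments in shortened form. Every step taken from his paper is proved here. Apart from basic properties of the Poisson process, we cite only Erlang's loss formula, Spitzer's formula for an expected maximum, and the solution of the $\mathrm{D/M/1}$ queue.

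\section{Literature Review}

\textbf{Approximation guarantees.} Under periodic review and without setup costs, \citet{Levi2008} obtain a factor $2$ for dual balancing, and \citet{Xin2026} obtains $7/3$ for capped base stock. In the present model with $K=0$, \citet{Xin2022} builds on \citet{Reiman2004} to prove an asymptotic factor $1.79$ for the better of base-stock and constant-order policies. \citet{TongXu2026} reduce that asymptotic factor to less than $1.25$. The proof of \citet{Hu2026} is the only earlier proof of the finite-parameter $\sqrt2$ guarantee known to us. We refer throughout to its $1.932$ version. The title of a revised version announces a factor $1.6$ for $(r,Q)$ policies; we have not seen that text and do not prove that factor.

\textbf{Lower bounds and moment methods.} Replacing the pipeline by its average through Jensen's inequality is an idea of \citet{XinGoldberg2016}. \citet{TongXu2026} use it in continuous review and analyze the resulting Brownian relaxation with a numerical certificate. We use the same averaging step and extract from it the closed-form inequality \eqref{eq:intro-policy} at every finite $\mu>0$. Squaring a reflected process goes back to \citet{Kingman1962}. Our upper estimate of the square adapts the moment bound for ``new better than used in expectation'' laws \citep{BarlowProschan1975}. Lemma~\ref{lem:product} is suggested by the $2M-X$ theorem for Brownian motion \citep{Pitman1975,RogersPitman1981}, although its proof does not use that theorem.

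\textbf{Relation to the original proof.} Proposition~\ref{prop:linear} is a form of Hu's calibrated lower bound. Parts (i) and (iv) of Lemma~\ref{lem:erlang}, the weighted-average step in Section~\ref{sec:high}, and Lemma~\ref{lem:batch} are also his, as is the device of differentiating Erlang moments in $\mu$. Table~\ref{tab:compare} lists the parts of his proof that we replace.

\begin{table}[ht]
\centering\small
\caption{Steps of the original proof and their replacements}\label{tab:compare}
\begin{tabular}{@{}p{.58\linewidth}p{.37\linewidth}@{}}
\toprule
\citet{Hu2026} & This paper\\
\midrule
Stockout aging bound, Poisson-to-Gaussian bound, rational Gaussian bound, and moment and penalty inequalities (Appendices D.2, G, H) & Inequality \eqref{eq:intro-policy} and $v_j\ge H_j^2/2$\\[3pt]
Truncated potential over ranked units and optimization over delivery schedules (Appendices B, C) & One telescoping sum\\[3pt]
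Brownian comparison (Appendix D.1) & The parallelogram identity\\[3pt]
Concave envelope, chain of penalty intervals, and separate bounds for levels 1--3 (Sections 4.3.3, 4.4; Appendix E) & One interpolation between two adjacent levels\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and Policies}

\subsection{System and Admissible Policies}

The model is that of \citet{Hu2026}. A demand is served if stock is on hand and is lost otherwise. Orders have finite positive integer sizes, occur at locally finite epochs, and cannot be canceled. An order placed at a demand epoch comes after that demand. Decisions may depend on the whole past and on independent randomization. The initial stock and pipeline are free, almost surely finite, and independent of demand, and the initial delivery dates are arbitrary. Let $X(t)$ be on-hand inventory, and let $\mathcal U(t)$ and $O(t)$ count lost demands and orders. We require finite expected cost on finite horizons and set
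\[
C(\pi):=\limsup_{T\to\infty}\frac1T\,\E\Bigl[h\int_0^TX(t)\,dt+p\,\mathcal U(T)+KO(T)\Bigr],
\qquad \OPT:=\inf_\pi C(\pi).
\]

\subsection{Normalized Parameters}

Except for the boundary cases at the end of Section~\ref{sec:setup}, we take $h,\lambda>0$ and rescale time and cost so that both equal one. The lead time, penalty, and setup cost become
\[
\mu:=\lambda L,\qquad a:=p\lambda/h,\qquad k:=K\lambda/h,
\]
and the optimal cost is written $\OPT_k(\mu,a)$.

Let $N$ count demands and $D$ count delivered units. Write $N(s,t]:=N(t)-N(s)$, and likewise for $D$ and $\mathcal U$. The supply available during $(s,t]$ is $Y(s,t):=X(s)+D(s,t]$, and flow balance reads
\begin{equation}\label{eq:flow}
Y(s,t)-N(s,t]=X(t)-\mathcal U(s,t].
\end{equation}
We regard the initial supply and the randomization as known at time zero. The lead time enters our lower bounds through one fact: \emph{if $t\le s+\mu$, then $Y(s,t)$ is known at time $s$}, and so it is independent of demand after $s$.

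We also use Poisson compensation: $\E\int_0^T\psi\,dN=\E\int_0^T\psi\,dt$ for every predictable $\psi$ that is bounded or nonnegative \citep{Bremaud1981}. Almost surely, a demand at $t$ is lost exactly when $X(t-)=0$, so $\E\,\mathcal U(T)=\int_0^T\Prb(X(t)=0)\,dt$.

\subsection{Replenishment Rules}

For integers $r\ge0$ and $Q\ge1$, the $(r,Q)$ policy begins with $r+Q$ units on hand and nothing on order. It orders $Q$ units whenever inventory position, the stock on hand plus on order, drops to $r$. Base stock at level $j\ge1$ is the $(j-1,1)$ policy. Level $0$ means no replenishment from an empty start and costs $a$.

\subsection{Exact Base-Stock Costs}

Let $p_j:=\Prb(N(\mu)=j)$ and $F_j:=\Prb(N(\mu)\le j)$. At level $j$, the outstanding orders form an $\mathrm{M/D}/j/j$ loss system. By Erlang's formula \citep{Karush1957,Takacs1969}, their long-run distribution is that of $N(\mu)$ given $N(\mu)\le j$. The loss fraction, mean inventory, and zero-setup cost are therefore
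\[
e_j:=p_j/F_j,\qquad H_j:=j-\mu+\mu e_j,\qquad L_j(a):=H_j+ae_j.
\]
We have $H_0=0$, $0\le H_j\le j$, and $H_j\to\infty$, so $U_\mu(a):=\min_{j\ge0}L_j(a)$ is attained. Put
\[
G_j:=H_j+1,\qquad \Delta_j:=j+1-\mu,\qquad v_j:=\operatorname{Var}(N(\mu)\mid N(\mu)\le j).
\]
The relation $p_{j+1}=\mu p_j/(j+1)$ gives the Erlang recursion
\begin{equation}\label{eq:recursion}
e_{j+1}=\frac{\mu e_j}{\mu+G_j}\le e_j.
\end{equation}
Appendix~\ref{app:erlang} proves the following facts about the Poisson distribution.

\begin{lemma}[\textsc{Base-Stock Moments}]\label{lem:erlang}
Let $\mu>0$ and let $j\ge0$ be an integer. Then $v_j=\mu(1-e_jG_j)$, and
\begin{itemize}
\item[(i)] $v_j\le H_jG_j$;
\item[(ii)] $v_j\ge H_j^2/2$ if $j\le\mu$;
\item[(iii)] $v_j\ge(\mu-3)/4$ if $j+1\ge\mu$;
\item[(iv)] $B_j:=F_jG_j+(1-F_j)/e_j$ is at least the positive root $\beta_j$ of $\beta(\beta-\Delta_j)=\mu$.
\end{itemize}
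\end{lemma}

\section{Main Results}

\subsection{Main Theorem}

Write $R:=(\sqrt2+\sqrt6)/2$, so that $R=\sqrt2+1/R$. The next two statements are Theorem~1 and Corollary~1 of \citet{Hu2026}.

\begin{theorem}[\textsc{Hu's Guarantees}]\label{thm:main}
For all $\lambda,L,h,p,K\ge0$,
\[
\inf_{\pi\in\Pi_{\rm rQ}}C(\pi)\le R\,\OPT.
\]
If $K=0$, then $\inf_{\pi\in\Pi_{\rm S}}C(\pi)\le\sqrt2\,\OPT$. Moreover, $\OPT_0(\mu,a)\ge\min\{1,a\}$ and
\[
\sup_{\mu,a>0}\frac{U_\mu(a)}{\OPT_0(\mu,a)}=\sqrt2.
\]
\end{theorem}

\begin{corollary}[\textsc{Hu's Selection Rule}]\label{cor:rule}
Let $h,\lambda>0$, let $S^\star$ minimize $L_j(a)$, and put
\[
Q_k:=\max\{1,\lfloor\sqrt{2k}\rfloor\},\qquad b_k:=\frac{Q_k-1}2+\frac k{Q_k}.
\]
Use the $(S^\star-1,Q_k)$ policy if $S^\star\ge1$ and $U_\mu(a)+b_k<a$, and do not replenish otherwise. This rule costs at most $R\,\OPT$. If $K=0$, it is an optimal base-stock policy and costs at most $\sqrt2\,\OPT$.
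\end{corollary}

\subsection{Proof Structure}

We fix an arbitrary policy and work with its mean inventory $\bar X$ and loss fraction $\ell$.
\begin{itemize}
\item[(i)] \emph{Constrain the pair $(\bar X,\ell)$.} Section~\ref{sec:lower} derives a quadratic inequality and a family of linear inequalities from \eqref{eq:flow}.
\item[(ii)] \emph{Match the policy with base stock.} Section~\ref{sec:sqrt2} mixes two adjacent levels to obtain mean inventory $\sqrt2\,\bar X$, and shows that the mixture has loss fraction at most $\sqrt2\,\ell$. Section~\ref{sec:tight} proves tightness.
\item[(iii)] \emph{Add setup costs.} Section~\ref{sec:setup} turns the factor $\sqrt2$ into $R$.
\end{itemize}

\subsection{Two Lower Bounds from One Lead Time}\label{sec:lower}

\subsubsection{Long-run averages.}

Fix an admissible policy $\pi$ with finite cost. Choose $T_n\to\infty$ along which the limits
\[
\bar X:=\lim_n\frac1{T_n}\int_0^{T_n}\E X(t)\,dt,\qquad
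\ell:=\lim_n\frac1{T_n}\int_0^{T_n}\Prb(X(t)=0)\,dt,\qquad
\kappa:=\lim_n\frac{\E[kO(T_n)]}{T_n}
\]
exist. Then
\begin{equation}\label{eq:averages}
C(\pi)\ge\bar X+a\ell+\kappa,\qquad \bar X+a\ell\ge1-\ell+a\ell\ge\min\{1,a\}.
\end{equation}
Finite cost gives $\int_0^T\E X(t)\,dt\le c(T+1)$ for some constant $c$. Averaging the inequality $\E X(t)\le\E X(t+s)+s$ over $0\le s\le\sqrt{t+1}$ therefore yields a constant $c'$ with
\begin{equation}\label{eq:sublinear}
\E X(t)\le c'\sqrt{t+1}\qquad(t\ge0).
\end{equation}
Hence the limits defining $\bar X$ and $\ell$ still hold, uniformly in $s\in[0,\mu]$, when the integrals run over $[s,T_n+s]$. In the rest of Sections~\ref{sec:lower} and~\ref{sec:sqrt2}, we assume $\mu>0$.

\subsubsection{A system with constant supply.}

For $\varepsilon\in[0,1]$ and $y\ge0$, define
\[
Z_t:=N(t)-(1-\varepsilon)t,\qquad M_t:=\sup_{0\le s\le t}Z_s,\qquad J_t:=\max\{y,M_t\}-Z_t.
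\]
The process $J$ is the inventory of a divisible product that starts at $y$ and is supplied at rate $1-\varepsilon$. A demand moves $J$ to $(J-1)^+$ and leaves the amount $\delta:=(1-J)^+$ unmet. The total unmet amount by time $t$ is $(M_t-y)^+$.

Between demands, $J^2$ grows at rate $2(1-\varepsilon)J$. At a demand, it changes by $1-2J-\delta^2$. Compensation gives
\begin{equation}\label{eq:square}
\E J_\mu^2=y^2+\int_0^\mu\E\bigl[1-2\varepsilon J_t-\delta_t^2\bigr]\,dt,
\qquad \int_0^\mu\E\delta_t\,dt=\E(M_\mu-y)^+.
\end{equation}
Reversing the demand process on $[0,t]$ gives, for each fixed $t$, the equalities in law
\begin{equation}\label{eq:reversal}
J_t\overset d=\tilde J_t:=\max\Bigl\{y-Z_t,\ \sup_{s\le t}(-Z_s)\Bigr\},
\qquad M_t\overset d=V_t:=Z_t-\inf_{s\le t}Z_s.
\end{equation}

Let $m(\varepsilon):=\E M_\mu$ and $w(\varepsilon):=m(\varepsilon)-\varepsilon\mu$, so that $w(\varepsilon)=\E J_\mu$ when $y=0$. Spitzer's formula states that $\E\sup_{t\le\mu}A_t=\int_0^\mu t^{-1}\E A_t^+\,dt$ for an integrable L\'evy process $A$ started at zero (\citealp{Spitzer1956}; \citealp[Proposition~1]{DiaLamberton2011}). With $A=-Z$ and \eqref{eq:reversal}, it gives
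\begin{equation}\label{eq:spitzer}
w(\varepsilon)=\int_0^\mu\frac{\E(-Z_t)^+}{t}\,dt.
\end{equation}

\begin{lemma}[\textsc{Product Bound}]\label{lem:product}
For $\mu>0$ and $\varepsilon\in[0,1]$, the numbers $m=m(\varepsilon)$ and $w=w(\varepsilon)$ satisfy
\[
mw\le\frac{3\mu}4-\frac{m^2}{2\mu}.
\]
\end{lemma}

\begin{proof}
Take $y=0$, so that $M-J=Z$. The process $V$ jumps up by one at each demand and falls at rate $1-\varepsilon$ while positive. Thus $V^2$ has drift $1+2\varepsilon V$, and \eqref{eq:reversal} gives $\E M_\mu^2=\int_0^\mu(1+2\varepsilon\E M_t)\,dt$. Add \eqref{eq:square}, using $\E(M_t-J_t)=\varepsilon t$ and the Cauchy--Schwarz bound $\int_0^\mu\E\delta_t^2\,dt\ge m^2/\mu$:
\[
\E M_\mu^2+\E J_\mu^2\le2\mu+\varepsilon^2\mu^2-m^2/\mu.
\]
Since $\E Z_\mu^2=\mu+\varepsilon^2\mu^2$, the parallelogram identity yields
\[
(m+w)^2\le\E(M_\mu+J_\mu)^2=2\E M_\mu^2+2\E J_\mu^2-\E Z_\mu^2\le3\mu+\varepsilon^2\mu^2-2m^2/\mu.
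\]
Subtract $(m-w)^2=\varepsilon^2\mu^2$ and divide by four.
\end{proof}

\subsubsection{The quadratic bound.}

We now give the constant-supply system the policy's average stock and average delivery rate. For one lead time, this system loses no more demand than the policy does on average.

\begin{proposition}[\textsc{Quadratic Lower Bound}]\label{prop:quadratic}
For $\mu>0$, the averages of every finite-cost admissible policy satisfy $\ell\,(2\bar X+1)+\bar X^2/\mu\ge1$.
\end{proposition}

\begin{proof}
Take $\varepsilon=\ell$ and $y=\bar X$. We bound $\E J_\mu^2$ from both sides.

\emph{From below.} Fix $s\in[0,\mu]$. By \eqref{eq:flow} and $X\ge0$,
\[
\mathcal U(t,t+s]\ge\sup_{0\le u\le s}\bigl(N(t,t+u]-Y(t,t+u)\bigr)^+.
\]
The supply path on the right is independent of the demand path, whose law does not depend on $t$. Take expectations and average over $t\in[0,T_n]$. For each fixed demand path, an average of suprema is at least the supremum of the averages. Hence
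\[
\frac1{T_n}\int_0^{T_n}\E\,\mathcal U(t,t+s]\,dt\ge\E\sup_{0\le u\le s}\bigl(N(u)-y_n(u)\bigr)^+,
\qquad y_n(u):=\frac1{T_n}\int_0^{T_n}\E Y(t,t+u)\,dt.
\]
The left side tends to $\ell s$. By \eqref{eq:flow} and the remark after \eqref{eq:sublinear}, $y_n(u)\to\bar X+(1-\ell)u$ uniformly on $[0,\mu]$. Therefore, for $0\le s\le\mu$,
\begin{equation}\label{eq:jensen}
\E(M_s-\bar X)^+\le\ell s,\qquad\text{and so}\qquad
\E J_s=\bar X+\E(M_s-\bar X)^+-\ell s\le\bar X.
\end{equation}
Inserting both bounds into \eqref{eq:square} and using $\delta^2\le\delta$ gives
\begin{equation}\label{eq:below}
\E J_\mu^2\ge\bar X^2+\mu\,(1-2\ell\bar X-\ell).
\end{equation}

\emph{From above.} Fix $z>0$ and let $\tau:=\inf\{t:-Z_t>z\}$. The process $-Z$ has no upward jumps. On $\{\tau<\mu\}$ we thus have $-Z_\tau=z$ and $\tilde J_\mu>z$. On this event, by the strong Markov property, $\tilde J_\mu-z$ is a fresh copy of $\tilde J$ evaluated at time $\mu-\tau$. Its conditional mean is at most $\bar X$ by \eqref{eq:reversal} and \eqref{eq:jensen}. On $\{\tau\ge\mu\}$ we have $-Z\le z$ throughout $[0,\mu]$, so $\tilde J_\mu-z\le\bar X$. The two cases give
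\[
\E(\tilde J_\mu-z)^+\le\bar X\,\Prb(\tilde J_\mu>z).
\]
Integrating over $z>0$ yields $\frac12\E J_\mu^2\le\bar X\,\E J_\mu\le\bar X^2$. Together with \eqref{eq:below}, this proves the claim.
\end{proof}

\subsubsection{The linear bounds.}

The quadratic bound says nothing once $\bar X\ge\sqrt\mu$. For large inventories we use a second consequence of \eqref{eq:flow}: inventory at time $t$ equals supply minus demand over the preceding lead time, plus one unit for each lost sale.

\begin{proposition}[\textsc{Linear Lower Bounds}]\label{prop:linear}
Let $\mu>0$, let $j\ge0$ be an integer, and put $\alpha_j:=(1+w(e_j))/e_j$. The averages of every finite-cost admissible policy satisfy $\bar X+\alpha_j\ell\ge B_j$.
\end{proposition}

\begin{proof}
Take $\varepsilon=e_j$. Define $g(n):=n$ for integers $n\ge1$ and $g(n):=1/\varepsilon$ for $n\le0$. Fix $t\ge\mu$, and put $\xi(s):=Y(s,t)-N(s,t]$ for $t-\mu\le s\le t$. By \eqref{eq:flow}, $\xi$ rises by one at each lost demand, is otherwise constant, and ends at $X(t)$. Thus
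\begin{equation}\label{eq:telescope}
X(t)+\varepsilon^{-1}\mathbf 1_{\{X(t)=0\}}
=g(\xi(t-\mu))+\sum_{\text{loss epochs }s\in(t-\mu,t]}\bigl[g(\xi(s))-g(\xi(s)-1)\bigr].
\end{equation}
Given the history at time $s$, the variable $\xi(s)$ has the law of $i-N(u)$, where $u=t-s$ and $i=Y(s,t)\ge0$ is known. By the strong Markov property, this also holds when $s$ is a demand epoch. For $u>0$, the Poisson identity $\Prb(N(u)=i-1)=\E[1-N(u)/u;\,N(u)<i]$ gives
\begin{align}
\E\bigl[g(i-N(u))-g(i-1-N(u))\bigr]
&=\Prb(N(u)<i)-\varepsilon^{-1}\Prb(N(u)=i-1)\label{eq:increment}\\
&=\frac{\E[Z_u;\,N(u)<i]}{\varepsilon u}\ \ge\ -\frac{\E(-Z_u)^+}{\varepsilon u}.\notag
\end{align}
This bounds the conditional mean of each summand in \eqref{eq:telescope}.

For $u=\mu$ and $i\ge1$, the right side of \eqref{eq:increment} equals $F_{i-1}(1-e_{i-1}/e_j)$. By \eqref{eq:recursion}, it is nonpositive for $i\le j+1$ and nonnegative afterward. So $\E g(i-N(\mu))$ is smallest at $i=j+1$, where it equals $B_j$. Taking expectations in \eqref{eq:telescope} and compensating the sum, we obtain
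\[
\E X(t)+\frac{\Prb(X(t)=0)}{\varepsilon}\ge B_j-\int_0^\mu\Prb(X(t-u)=0)\,\frac{\E(-Z_u)^+}{\varepsilon u}\,du.
\]
Average over $t\in[\mu,T_n+\mu]$ and let $n\to\infty$. By \eqref{eq:spitzer}, the result is $\bar X+\ell/\varepsilon\ge B_j-\ell\,w(\varepsilon)/\varepsilon$.
\end{proof}

\subsection{The $\sqrt2$ Zero-Setup Guarantee}\label{sec:sqrt2}

Since $H_0=0$ and $H_j\to\infty$, we can choose an integer $j\ge0$ and $\theta\in[0,1]$ such that
\[
\hat H:=(1-\theta)H_j+\theta H_{j+1}=\sqrt2\,\bar X.
\]
Let $\hat e:=(1-\theta)e_j+\theta e_{j+1}$ be the loss fraction of the same mixture.

\begin{proposition}[\textsc{Matching a Policy with Base Stock}]\label{prop:match}
For $\mu>0$ and every finite-cost admissible policy, $\hat e\le\sqrt2\,\ell$.
\end{proposition}

The number $\hat H+a\hat e$ is an average of $L_j(a)$ and $L_{j+1}(a)$, so the proposition implies
\begin{equation}\label{eq:sqrt2}
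U_\mu(a)\le\sqrt2\,(\bar X+a\ell).
\end{equation}
This inequality also holds at $\mu=0$, by \eqref{eq:averages} and $U_0(a)=\min\{1,a\}$. We prove the proposition in two cases.

\subsubsection{Low levels: $j+1\le\mu$.}

By Lemma~\ref{lem:erlang}(ii), both $i=j$ and $i=j+1$ satisfy $e_iG_i\le1-H_i^2/(2\mu)$. For the mixture,
\[
\hat e\,(\hat H+1)=(1-\theta)e_jG_j+\theta e_{j+1}G_{j+1}+\theta(1-\theta)(e_j-e_{j+1})(H_{j+1}-H_j).
\]
The recursion \eqref{eq:recursion} and $G_j\le j+1\le\mu$ give $0\le e_j-e_{j+1}=e_{j+1}G_j/\mu\le\hat e$. Also $H_{j+1}-H_j\le1$, so the last term of the display is at most $\hat e/4$. Convexity of the square and Proposition~\ref{prop:quadratic} now give
\[
\hat e\,\Bigl(\hat H+\frac34\Bigr)\le1-\frac{\hat H^2}{2\mu}=1-\frac{\bar X^2}{\mu}\le\ell\,(2\bar X+1)=\sqrt2\,\ell\,\Bigl(\hat H+\frac1{\sqrt2}\Bigr).
\]
Because $1/\sqrt2<3/4$, we conclude that $\hat e\le\sqrt2\,\ell$.

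\subsubsection{High levels: $j+1>\mu$.}\label{sec:high}

Drop the index $j$ from $\alpha_j,\beta_j,\Delta_j,G_j,v_j$, and note that $\Delta>0$. It suffices to show that
\begin{equation}\label{eq:two-levels}
\max\{L_j(\alpha),L_{j+1}(\alpha)\}\le\sqrt2\,\beta.
\end{equation}
Indeed, Lemma~\ref{lem:erlang}(iv) and Proposition~\ref{prop:linear} then give $\hat H+\alpha\hat e\le\sqrt2\,\beta\le\sqrt2\,(\bar X+\alpha\ell)$, and the inventory terms cancel.

Put $x:=\mu e_j$, $w:=w(e_j)$, and $m:=m(e_j)$. Then $m=w+x$, $G=\Delta+x$, and $xG=\mu-v$. By \eqref{eq:recursion},
\[
L_j(\alpha)=G+w=\Delta+m,\qquad
L_{j+1}(\alpha)=\Delta+(\mu+\alpha)e_{j+1}=\Delta+\frac{\mu(m+1)}{\mu+G}.
\]
The second cost is the average of $\Delta+m$ and $\Delta+\mu/G$ with weights proportional to $\mu$ and $G$. We show that each of these two numbers $u$ satisfies
\begin{equation}\label{eq:test}
u\,\bigl(u-\tfrac43\Delta\bigr)\le2\mu.
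\end{equation}
As $4/3<\sqrt2$, this implies $(u/\sqrt2)(u/\sqrt2-\Delta)\le\mu$. Hence $u\le\sqrt2\,\beta$, which gives \eqref{eq:two-levels}.

For $u=\Delta+\mu/G$, Lemma~\ref{lem:erlang}(i) gives $u=G+v/G\le2G$. Thus $u(u-\Delta)=u\mu/G\le2\mu$, and \eqref{eq:test} follows.

For $u=\Delta+m=G+w$, completing the square in two ways gives
\[
u\,\bigl(u-\tfrac43\Delta\bigr)=\tfrac43m^2-\tfrac13(m-\Delta)^2=\tfrac43(mw+xG)-\tfrac13(G-w)^2.
\]
If $m^2\le3\mu/2$, the first form proves \eqref{eq:test}. Otherwise Lemma~\ref{lem:product} gives $mw\le3(\mu-1)/4$, and Lemma~\ref{lem:erlang}(iii) gives $xG\le3(\mu+1)/4$, so the second form proves it. This completes the proof of Proposition~\ref{prop:match}.\qed

\subsection{Tightness of the Base-Stock Factor}\label{sec:tight}

As in \citet{Hu2026}, take $\mu=a^2$ with $a>1$ and compare base stock with evenly spaced orders. Lemma~\ref{lem:erlang}(i) gives $e_j\ge1/G_j-H_j/\mu$. For every $j$, therefore,
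\[
L_j(a)\ge(1-1/a)G_j+a/G_j-1\ge2\sqrt{a-1}-1.
\]

If one unit is ordered every $1/\rho$ time units, with $\rho<1$, on-hand inventory is the number of customers in a $\mathrm{D/M/1}$ queue with service rate one. This queue is empty a fraction $1-\rho$ of the time. Its time-average size is $\rho/(1-\sigma)$, where $\sigma\in(0,1)$ solves $\sigma=\exp\{-(1-\sigma)/\rho\}$ \citep[Section~X.5]{Asmussen2003}. Choose $\gamma:=\sqrt{2/a}$ and $\rho:=(1-\exp(-\gamma))/\gamma\ge1-\gamma/2$. Then $\sigma=\exp(-\gamma)$, and the zero-setup cost is $1/\gamma+a(1-\rho)\le\sqrt{2a}$. Consequently,
\begin{equation}\label{eq:tight}
\frac{U_{a^2}(a)}{\OPT_0(a^2,a)}\ge\frac{2\sqrt{a-1}-1}{\sqrt{2a}}\longrightarrow\sqrt2\qquad(a\to\infty).
\end{equation}

\subsection{Including Fixed Ordering Costs}\label{sec:setup}

Put $\chi:=\sqrt{2k}$. The next lemma says that batching adds at most $\chi$ to a base-stock cost, and that every policy pays a comparable amount per unit sold. Appendix~\ref{app:batch} gives the proof.

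\begin{lemma}[\textsc{Batching Bounds}]\label{lem:batch}
Let $\mu,a,k\ge0$.
\begin{itemize}
\item[(i)] For each integer $S\ge1$, the $(S-1,Q_k)$ policy costs at most $L_S(a)+b_k$, and $b_k\le\chi$.
\item[(ii)] For each $\eta>0$, the averages of every finite-cost admissible policy satisfy $\bar X/\eta+\eta\kappa\ge\chi(1-\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rule}]
Let $h,\lambda>0$. By Lemma~\ref{lem:batch}(i), the selection rule costs at most $\min\{a,U_\mu(a)+b_k\}$; this includes the case $S^\star=0$, in which $U_\mu(a)=a$. If $k=0$, then $Q_k=1$ and $b_k=0$, so the rule is a base-stock policy of cost $U_\mu(a)$. The zero-setup claims now follow from \eqref{eq:averages}, \eqref{eq:sqrt2}, and \eqref{eq:tight}.

For general $k$, let $\pi$ have finite cost. If $a\ge R\chi$, then \eqref{eq:averages}, \eqref{eq:sqrt2}, and Lemma~\ref{lem:batch}(ii) with $\eta=R$ give
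\[
R\,C(\pi)\ge\sqrt2\,(\bar X+a\ell)+\Bigl(\frac{\bar X}R+R\kappa\Bigr)+\frac{a\ell}R\ge U_\mu(a)+\chi(1-\ell)+\chi\ell=U_\mu(a)+\chi.
\]
If $a<R\chi$, the choice $\eta=1$ gives $R\,C(\pi)\ge R\chi(1-\ell)+Ra\ell\ge a$. In both cases, the rule costs at most $R\,C(\pi)$.

It remains to treat $\lambda=0$ and $h=0$. If $\lambda=0$, no replenishment costs zero. Suppose $h=0<\lambda$. Between consecutive orders, the $(0,Q)$ policy sells $Q$ units and loses $\lambda L$ on average, so it costs $\lambda(K+p\lambda L)/(Q+\lambda L)$. This tends to zero as $Q\to\infty$. If also $K=0$, level $j$ costs $p\lambda e_j$, which tends to zero as $j\to\infty$. The infima in the theorem are therefore zero.
\end{proof}

\section{Concluding Remarks}

The factor $\sqrt2$ can be read from \eqref{eq:intro-policy} and \eqref{eq:intro-erlang}. When $1\ll\bar X\ll\sqrt\mu$, no policy can bring the product of mean inventory and loss fraction much below $1/2$, while base stock has a product near $1$. Sharing this factor of two equally between holding and lost sales gives $\sqrt2$.

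The proof relies on unit Poisson demand and a deterministic lead time. It leaves the constant for positive setup costs unchanged and does not determine the tight factor for $(r,Q)$ policies.

\appendix

\section{Base-Stock Moments}\label{app:erlang}

\begin{proof}[Proof of Lemma~\ref{lem:erlang}]
Fix $j$, drop it from the notation, and write $N$ for $N(\mu)$. Put $x:=\mu p_j/F=\mu e$ and $q:=\mu p_j/(1-F)$. We use the Poisson identity
\[
\E[(N-\mu)f(N)]=\mu\,\E[f(N+1)-f(N)].
\]
With $f(n)=\mathbf 1_{\{n>j\}}$, it gives $\E[N\mid N>j]=\mu+q$ and $\E[N\mid N\le j]=\mu-x$. With $f(n)=(j+1-n)^+$ and $f(n)=(n-j-1)^+$, it gives
\[
v+xG=\mu,\qquad \operatorname{Var}(N\mid N>j)+q(q-\Delta)=\mu.
\]
The first equation is the stated variance formula.

\emph{Part (iv).} Variances are nonnegative and $x=G-\Delta$, so these equations imply $G\le\beta$ and $q\le\beta$. Since $F=q/(x+q)$, we have $B=(qG+\mu)/(x+q)$. Substituting $\mu=\beta(\beta-\Delta)$ gives
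\[
B-\beta=\frac{(\beta-G)(\beta-q)}{x+q}\ge0.
\]

\emph{Parts (i) and (ii).} Differentiate in $\mu$ with $j$ fixed. From $F'=-eF$ and $p_j'=(j/\mu-1)p_j$ we obtain in turn
\[
e'=\frac{eH}\mu,\qquad H'=-\frac v\mu,\qquad \Bigl(\frac v\mu\Bigr)'=-\frac{e\,(HG-v)}\mu.
\]
The product rule then gives
\[
\bigl[F\,(HG-v)\bigr]'=-\frac{2FGv}\mu,\qquad
\Bigl[\frac{F^2}\mu\Bigl(v-\frac{H^2}2\Bigr)\Bigr]'=-\frac{F^2}{\mu^2}\Bigl\{(x-H)v+H\Bigl(x-\frac H2\Bigr)\Bigr\}.
\]
The first derivative is always nonpositive. The second is nonpositive for $\mu\ge j$, because $x-H=\mu-j$. Both functions in square brackets tend to zero as $\mu\to\infty$, since $F\to0$, $H\le j$, and $v\le j^2$. They are therefore nonnegative on these respective ranges.

\emph{Part (iii).} At $\mu=j+1$ we have $x=G$, so part (ii) gives
\[
\mu=v+(H+1)^2\le v+\tfrac32H^2+3\le4v+3.
\]
By part (i), $v/\mu$ is nonincreasing in $\mu$. For $\mu\le j+1$, it follows that
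\[
\frac v\mu\ge\frac14-\frac3{4(j+1)}\ge\frac14-\frac3{4\mu}.\qedhere
\]
\end{proof}

\section{Bounds for Batching}\label{app:batch}

\begin{proof}[Proof of Lemma~\ref{lem:batch}(i)]
Write $Q=Q_k$. Run base stock $S$ and the $(S-1,Q)$ policy on the same demand path, and let $t_n$ and $t_n'$ be their $n$th sale epochs. Both hold their first $S$ units at time zero. For $n>S$, base stock receives its $n$th unit at $t_{n-S}+\mu$. The batched policy keeps its position at least $S$, so it has its $n$th unit by $t'_{n-S}+\mu$. In either system, sale $n$ occurs at the first demand after both sale $n-1$ and the arrival of unit $n$. Induction gives $t_n'\le t_n$. Hence the batched policy's loss rate $\ell_T:=\E\,\mathcal U(T)/T$ satisfies $\limsup_T\ell_T\le e_S$.

The positions found by successive sales cycle through $S+Q-1,\dots,S$. By compensation, the expected integral of position over the times in $[0,T]$ with $X>0$ is $(S+\frac{Q-1}2)(1-\ell_T)T$, up to a bounded error. During stockouts, position is at most $S+Q-1$. Units ordered and units sold differ by less than $Q$, each ordered unit is in transit for time $\mu$, and the pipeline is bounded. The expected integral of the pipeline is therefore $\mu(1-\ell_T)T$, again up to a bounded error. Finally, there is at most one order per $Q$ sales. Apart from a term that vanishes as $T\to\infty$, the expected cost per unit time is thus at most
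\[
S-\mu+(\mu+a)\ell_T+(1-\ell_T)\,b_k+\ell_T\,(Q-1).
\]
Since $Q(Q-1)\le2k$, we have $Q-1\le b_k$. Letting $T\to\infty$ gives the bound $L_S(a)+b_k$.

If $\chi<1$, then $b_k=\chi^2/2\le\chi$. Otherwise $0\le\chi-Q<1$, and $b_k=\chi-\frac12+(\chi-Q)^2/(2Q)\le\chi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}(ii)]
We may assume $k>0$. Let $b:=\eta\chi$ and $\Psi(n):=\sum_{i=1}^n(b-i)^+$, so that $0\le\Psi\le b^2/2=\eta^2k$. A delivery raises $\Psi(X)$ by at most $\eta^2k$, and a sale from stock $n$ lowers it by at least $b-n$. Therefore
\[
\sum_{\text{sale epochs }t\le T}\bigl(b-X(t-)\bigr)\le\eta^2k\,\bigl(1+O(T)+D_0(T)\bigr),
\]
where $D_0(T)$ counts the units of the initial pipeline delivered by time $T$. If that pipeline holds $n_0$ units, then $D_0(T)\le\min\{n_0,N(T)\}+X(T)$. By independence and Jensen's inequality, $\E\min\{n_0,N(T)\}\le\E\min\{n_0,T\}$. Dominated convergence and \eqref{eq:sublinear} now give $\E D_0(T)/T\to0$.

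Take expectations in the display, compensate the sum, and divide by $T=T_n$. In the limit, $b(1-\ell)-\bar X\le\eta^2\kappa$. Dividing by $\eta$ proves the claim.
\end{proof}

\end{document}
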